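# The Limits of Class-Wise Margin Regularization via Spherical Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) reduce class-wise performance disparity by choosing per-class margins, and training an encoder, so as to shrink a class-sensitive generalization bound. We ask how far any encoder can shrink that bound with $K$ classes, $d$-dimensional features, a norm-bounded linear head, and margins attained on the training set. Our main tool turns every such classifier without biases into a packing of the unit sphere, with one radius per class. For all $K,d\ge2$, the smallest worst-class complexity term is then exactly $1/(1-\cos\theta)$, where $\theta$ is the angle of an optimal spherical code. In particular, the softmax-code problem of Jiang et al. (2024) has optimal value $1-\cos\theta$, which was known for $d=2$ and for $K\le2d$. For $d+2\le K<2d$, the overall and worst-class terms cannot be minimized together. For heads with biases and $d\ge K$, we find the exact budget on unequal margins. When the class means have equal norms, the cube-root margin rule is optimal under this budget only if $K=2$ or all spreads are equal.

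## 1 Introduction

Classifiers trained on balanced data can be much less accurate on some classes than on others (Cui et al., 2024). Zhu et al. (2026) address this with a bound in which class $k$ contributes a complexity term $a_k=\Lambda r_k/\gamma_k$. Here $\Lambda$ bounds the weight norms, $r_k$ is the root-mean-square feature norm, and $\gamma_k$ is the margin of the class. Their method, MR², fixes the average margin and minimizes $\sum_k a_k^2$, which gives $\gamma_k\propto(r_k^2)^{1/3}$. It also regularizes the encoder to reduce feature spread.

This treats margin as a resource that passes between classes one for one. However, all classes share one feature space, and its geometry decides which margins can occur together. The room for improving the bound therefore depends on the following question: *which vectors of class-wise margins can any encoder and head attain?*

We relate this question to a packing problem (Proposition 1). Normalized margins $g_k=1/a_k$ can be attained only if there are unit vectors with $\|x_k-x_j\|^2\ge g_k+g_j$ for all $k\ne j$. The converse holds exactly for equal margins, and up to a factor tending to one for small margins. For heads with biases, the same condition in the unit ball is necessary and sufficient. We draw three consequences.

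1. **The worst class.** The least value of $\max_k a_k$ is given exactly by the Tammes problem of spreading $K$ points on a sphere (Proposition 2). A version for the cross-entropy loss of MR² replaces packing by Gaussian energy (Proposition 3).
2. **The overall term.** We determine the least value of $\sum_k a_k^2$ exactly at $K=2d$. For $d+2\le K<2d$ it is $K-\Theta((2d-K)/K)$, and going below $K$ always harms the worst class (Proposition 4).
3. **The margin budget.** With biases and enough dimensions, the constraint on margins is a bound on $\max_p\sum_k p_k(1-p_k)\gamma_k$, taken over probability vectors $p$ (Proposition 5). The average-margin budget keeps only the uniform $p$. The full constraint leads to a different allocation (Corollary 3).

These are limits on the terms of the guarantee. They are not lower bounds on test error.

## 2 Related Work

**Class-dependent margins.** Cao et al. (2019) and Cortes et al. (2025) derive margin rules from the two-class trade-off, where moving the decision boundary preserves $\gamma_1+\gamma_2$. Cortes et al. obtain a cube-root rule in this way. Zhu et al. (2026) impose a fixed sum for $K$ classes. Behnia et al. (2023) compute the geometry induced by class-dependent temperatures when there are two groups of classes and enough dimensions. We study the set of all attainable margin vectors, in every dimension.

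**Neural collapse with many classes.** For $K\le d+1$, optimal weights and features coincide and form a regular simplex (Papyan et al., 2020; Lu and Steinerberger, 2022). For general $K$, Jiang et al. (2024) introduced *softmax codes*. These are configurations of unit vectors that maximize the least distance from one vector to the convex hull of the others. They proved equivalence with the Tammes problem for $d=2$ and for $K\le d+1$, and left the general case open. Alcala et al. (2026) characterized softmax codes for $d+2\le K\le2d$. To our knowledge, the optimal value had not been identified for any $d\ge3$ and $K>2d$.

## 3 Method

**Setup.** Let $K,d\ge2$. The training set has $N$ distinct inputs, with the same number (at least two) in each class. An encoder $\phi$ is any map from these inputs to $\mathbb R^d$. A head has logits $\langle w_k,\phi\rangle$ with $\|w_k\|\le\Lambda$. Heads have no biases unless we say so, and all norms are Euclidean. Margins $\gamma_1,\dots,\gamma_K>0$ are *attained* if, on every example of every class $k$, logit $k$ exceeds each other logit by at least $\gamma_k$. This means that the empirical $\gamma$-margin loss is zero.

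**Notations.** Let $\mu_k$ and $s_k^2$ be the mean and mean squared deviation of the features of class $k$. Put
$$r_k^2=\|\mu_k\|^2+s_k^2,\qquad a_k=\Lambda r_k/\gamma_k .$$
Let $L_k$ be the average over class $k$ of the MR² logit loss $\ln\sum_j\exp(\langle w_j-w_k,\phi\rangle/\gamma_k)$. Proposition 1 of Zhu et al. bounds the risk by
$$\frac1{K\ln2}\sum_kL_k+\frac{4\sqrt2\,K}{\sqrt N}\Big(\sum_ka_k^2\Big)^{1/2}+O(N^{-1/2}).\tag{1}$$
Their per-class version involves $L_k/\ln2$ and a multiple of $a_k$. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^d$.

**Lifting a classifier to the sphere.** Let $w_k,h_k\in\mathbb B$ with $h_k\ne0$. They play the roles of normalized weights and normalized class means. Start from $w_k/2$ and move in the direction $h_k$ until the sphere is reached:
$$x_k=\tfrac12(w_k+t_kh_k)\in\mathbb S,\qquad t_k>0.\tag{2}$$
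We will show that the margins of the classifier force these points apart.

### 3.1 Discussion with Existing Work

The natural candidate for a spherical code is the set of weights. But a margin $g$ between two classes gives only $\|w_k-w_j\|\ge g$, whereas an exact comparison needs distance $\sqrt{2g}$. The lift (2) supplies that distance by using weights and features together.

It combines two classical ideas. Adding the two coordinates of a monotone relation is due to Minty (1962). Following the normals of a convex body out to a surrounding sphere is the device of Dudley (1974) and Bronshtein and Ivanov (1975). The scaling in (2) loses nothing when weights and features are the same unit vectors.

## 4 Theoretical Analysis

We first describe the attainable margins and then minimize the terms of (1) over them. Proofs are in Appendix B.

### 4.1 Preliminaries

**Definition 1 (Margin region).** $\mathcal G$ is the set of $g\in(0,\infty)^K$ for which there are $w_k,h_k\in\mathbb B$ with
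$$\langle h_k,w_k-w_j\rangle\ge g_k\qquad\text{for all }j\ne k.$$
The region $\mathcal G^{\rm b}$ is defined in the same way, with $b_k-b_j$ added to the left side for some biases $b\in\mathbb R^K$.

If $\gamma$ is attained, averaging over class $k$ gives $\langle\mu_k/r_k,(w_k-w_j)/\Lambda\rangle\ge1/a_k$. Hence $(1/a_k)_k\in\mathcal G$. Conversely, given $g\in\mathcal G$, the encoder that maps all of class $k$ to $h_k$ attains margins with $a_k\le1/g_k$. Minimizing the complexity terms over encoders, heads and attained margins is therefore an optimization over $\mathcal G$.

**Definition 2 (Packings and codes).** For $X\subset\mathbb R^d$, let $\mathcal P(X)$ be the set of $g\in(0,\infty)^K$ for which there are $x_k\in X$ with $\|x_k-x_j\|^2\ge g_k+g_j$ for all $j\ne k$. The *Tammes value* is
$$\tau=\tau(K,d)=\max_{x\in\mathbb S^K}\min_{j\ne k}\big(1-\langle x_k,x_j\rangle\big).$$
A maximizer is an *optimal code*. An index $k$ is a *rattler* of that code if $1-\langle x_k,x_j\rangle>\tau$ for every $j\ne k$.

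Rankin (1955) showed that $\tau=K/(K-1)$ for $K\le d+1$, and that $\tau=1$ for $d+2\le K\le2d$.

### 4.2 Sphere Packings Govern Class-Wise Margins

**Lemma 1 (Lifting).** *Let $w_k,h_k\in\mathbb B$ and suppose that $M_{kj}=\langle h_k,w_k-w_j\rangle>0$ for all $j\ne k$. Then (2) defines $t_k$ uniquely, $t_k\ge1$, and*
$$\|x_k-x_j\|^2\ \ge\ t_kM_{kj}+t_jM_{jk}\ \ge\ M_{kj}+M_{jk}.$$
*If $t_k=1$, then $w_k=h_k=x_k$.*

The proof is in Section B.1. The lemma gives the following description of the margin region.

**Proposition 1 (Margins and packings).** *For all $K,d\ge2$:*

1. *$\mathcal G\subseteq\mathcal P(\mathbb S)$.*
2. *If $g\in\mathcal P(\mathbb S)$, then $\big(\tfrac12(g_k+g_{\min})\big)_k\in\mathcal G$. If also $g_{\max}<2$, then $(1-g_{\max}/2)\,g\in\mathcal G$.*
3. *$\mathcal G^{\rm b}=\mathcal P(\mathbb B)$.*

The proof is in Section B.2. Let $F(u)$ be the uniform probability of the cap $\{x\in\mathbb S:1-\langle x,e_1\rangle<u\}$. Comparing volumes gives an explicit test for membership in $\mathcal G$, accurate to a factor of four.

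**Corollary 1 (A Kraft-type inequality).** *If $g\in\mathcal G$, then $\sum_kF(g_k/4)\le1$. If $g>0$ and $\sum_kF(g_k)\le1$, then $g\in\mathcal G$.*

For the worst class, parts 1 and 2 of Proposition 1 match exactly.

**Proposition 2 (The least worst-class complexity).** *For all $K,d\ge2$, the minimum of $\max_ka_k$ over encoders, heads and attained margins is $1/\tau(K,d)$. For every minimizer there is an optimal code $x$ with the following property. If $k$ is not a rattler of $x$, then $w_k=\Lambda x_k$ and every feature of class $k$ equals $r_kx_k$.*

**Corollary 2 (Softmax codes).** *For all $K,d\ge2$,*
$$\max_{w\in\mathbb S^K}\ \min_k\ \operatorname{dist}\big(w_k,\operatorname{conv}\{w_j:j\ne k\}\big)=\tau(K,d),$$
*and every optimal code is a softmax code. If every optimal code has at most one rattler, then the two families coincide.*

Both statements are proved in Section B.3. Jiang et al. (2024) relate the alignment of features with weights to this equivalence, assuming that there are no rattlers. Under that assumption, Proposition 2 and Corollary 2 establish both properties in every dimension.

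MR² controls a cross-entropy loss, so it need not attain its margins. The lift still applies whenever each empirical term $L_k/\ln2$ is below one, which the per-class bounds need in order to be informative. For $\beta>0$, define the least Gaussian energy
$$E_\beta=\min_{x\in\mathbb S^K}\frac1K\sum_{k,j}e^{-\beta\|x_k-x_j\|^2/2}.$$

**Proposition 3 (Loss against complexity).** *Take any encoder, head and positive margins, attained or not. If $a_k\le\beta$ and $L_k<\ln2$ for all $k$, then*
$$\frac1K\sum_ke^{L_k}\ge E_\beta .$$
*Suppose also that $E_\beta\le2$ and that some energy minimizer has a transitive symmetry group. Then the minimum of $\max_kL_k$ subject to $\max_ka_k\le\beta$ is exactly $\ln E_\beta$.*

The proof is in Section B.4.

### 4.3 The Overall Term Competes with the Worst Class

Let $T(K,d)=\inf_{g\in\mathcal G}\sum_kg_k^{-2}$. This is the best value of $\sum_ka_k^2$ in (1) under attained margins. If the $a_k$ must be equal, the best value is $K/\tau^2$ by Proposition 2. The next result measures what unequal values can gain.

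**Proposition 4 (The least overall complexity).** *Put $\vartheta=(2d-K)/K$.*

1. *For all $K,d\ge2$, we have $K/(16\tau^2)\le T\le K/\tau^2$.*
2. *If $K\le d+1$, then $T=(K-1)^2/K$. If $K\ge d+2$, then $T\ge(K-\vartheta)^2/K$.*
3. *If $d+2\le K\le2d$, then*
$$K-2\vartheta\le T\le K-\vartheta/4 .$$
*In this range, attained margins with $\sum_ka_k^2<K$ always have $\max_ka_k>1=1/\tau$.*

The proof is in Section B.5. The case $K\le d+1$ is the familiar simplex bound. At $K=2d$, the proposition shows that the cross-polytope stays optimal when unequal margins are allowed. For $d+2\le K<2d$, minimizing the overall term creates a small disparity of its own, although the problem is symmetric in the classes.

### 4.4 The Exact Margin Budget

With biases and enough dimensions, the packing problem has a closed form. Let $\Delta_K$ be the probability simplex, and define
$$\mathsf B(g)=\max_{p\in\Delta_K}\sum_kp_k(1-p_k)g_k .$$

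**Proposition 5 (Budget).** *In every dimension, each $g\in\mathcal G^{\rm b}$, and hence each $g\in\mathcal G$, satisfies $\mathsf B(g)\le1$. If $d\ge K-1$, then $\mathcal G^{\rm b}=\{g>0:\mathsf B(g)\le1\}$.*

We now return to the allocation problem of Zhu et al., for classes that differ in spread.

**Corollary 3 (Optimal margins).** *Let $d\ge K$ and allow biases. Consider encoders with $\|\mu_k\|=\rho>0$ for all $k$ and with prescribed spreads $s_k$. Among the margin vectors attained by such an encoder and some head, exactly one minimizes $\sum_ka_k^2$. It satisfies $\mathsf B(\gamma)=\Lambda\rho$ and*
$$\gamma_k(\gamma_k^2-\nu^2)\propto r_k^2,\qquad \nu=\frac{K-2}{\sum_j1/\gamma_j}.\tag{3}$$
*It obeys the rule $\gamma_k^3\propto r_k^2$ if and only if $K=2$ or all $s_k$ are equal.*

*Moreover, put $R^2=\sum_kr_k^2$. Every such attained margin vector satisfies*
$$\Big(\sum_ka_k^2\Big)^{1/2}\ge\Big(1-\frac{\max_kr_k^2}{R^2}\Big)\frac R\rho,\tag{4}$$
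*while equal margins achieve $(1-1/K)R/\rho$ without biases.*

Both statements are proved in Section B.6.

**Remark.** Taking $p$ uniform in Proposition 5 gives a bound on the average margin. This is the full constraint when $K=2$. With many classes, vectors $p$ concentrated on the hard classes impose further constraints, because hard classes must also be separated from one another. By (4), if the $r_k$ lie within a constant factor of each other, no allocation improves on equal margins by more than a factor $1+O(1/K)$.

## 5 Examples

**Dimensions used by MR².** Table 1 evaluates Propositions 2 and 4 at the standard feature dimensions of four backbones used by Zhu et al. The first three lie in the range where the overall and worst-class terms conflict.

*Table 1: Least complexity terms over all encoders of a given dimension.*

| Backbone | $K$ | $d$ | Least $\max_k a_k$ | Least $\sum_k a_k^2$ |
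|---|---|---|---|---|
| ResNet-32 | 100 | 64 | 1 | in $[99.44,\ 99.93]$ |
| CLIP ViT-B/32 | 1000 | 512 | 1 | in $[999.952,\ 999.994]$ |
| MAE ViT-B/16 | 1000 | 768 | 1 | in $[998.928,\ 999.866]$ |
| ResNet-50 | 1000 | 2048 | 0.999 | 998.001 |

**Beyond $K=2d$.** Cohn and Kumar (2007) proved that each configuration in Table 2 minimizes $\sum_{j\ne k}f(\|x_k-x_j\|^2)$ for every completely monotonic $f$, and is an optimal code. Each has a transitive symmetry group. Proposition 2 thus gives the listed values. By Proposition 3, the same configurations minimize the worst-class loss whenever $E_\beta\le2$.

*Table 2: Exact worst-class complexity with many classes.*

| Configuration | $K$ | $d$ | Least $\max_k a_k$ |
|---|---|---|---|
| Icosahedron | 12 | 3 | $(5+\sqrt5)/4$ |
| 600-cell | 120 | 4 | $3+\sqrt5$ |
| $E_8$ roots | 240 | 8 | 2 |
| Leech minimal vectors | 196560 | 24 | 2 |

**The cost of the cube-root rule.** In the setting of Corollary 3, take $K=1000$. Let 333 hard classes have $r_k^2=8\rho^2$ and let the others have $r_k^2=\rho^2$. Equal margins give $(\sum_ka_k^2)^{1/2}=0.999\sqrt{3331}<57.66$. By (4), no attained margins give less than $57.57$.

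The cube-root rule makes the hard margin twice the easy one. Taking $p$ uniform on the hard classes limits the hard margin to $\frac{333}{332}\Lambda\rho$. If the margins of this rule are attained, the complexity is therefore at least
$$\tfrac{332}{333}\sqrt{333\cdot8+667\cdot4}>72.8 .$$
This is 26% above the value for equal margins. The hard classes gain at most 0.21% in margin, while the easy classes lose nearly half of theirs or more.

## 6 Conclusion

The class-wise margins available to a norm-bounded linear head are governed by a packing problem. This gives the exact limit of the worst-class complexity term in every dimension, and it identifies the value of softmax codes with that of spherical codes. It also shows that the average-margin budget behind the cube-root rule is only one of a family of constraints. An exact description of unequal margins without biases, closing the gap in Proposition 1, remains open.

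## A Additional Discussions

***Discussion 1: Why does Corollary 2 mention rattlers?***

Suppose that $K\ge3$ and that some optimal code has two points at the minimal distance from each other and strictly farther from all other points. Write them as $(\cos\psi,\pm\sin\psi)$ in their plane, so that $\tau=2\sin^2\psi$ and $\psi<\pi/2$.

Start with weights and features equal to the code. Move these two weights to the angles $\pm(\psi-\varepsilon)$ and their features to $\pm(\psi+2\varepsilon)$. Their mutual margin becomes $2\sin(\psi-\varepsilon)\sin(\psi+2\varepsilon)$, which exceeds $\tau$ for small $\varepsilon>0$. All other margins involving these two classes stay above $\tau$ by continuity. The result is a softmax code that is not an optimal code.

An unconditional equality of the two families would therefore have to exclude such pairs from all optimal codes. The equality of optimal values needs no assumption.

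***Discussion 2: Is the inclusion $\mathcal G\subseteq\mathcal P(\mathbb S)$ an equality?***

Not in general. For $K=2$ we have $\mathcal G=(0,2]^2$, while $\mathcal P(\mathbb S)=\mathcal G^{\rm b}=\{g>0:g_1+g_2\le4\}$.

## B Missing Proofs

We repeatedly use the inequality
$$\tfrac14\|u+v\|^2\ge\langle u,v\rangle.\tag{5}$$

### B.1 Proof of Lemma 1

Since $M_{kj}>0$, we have $h_k\ne0$. The quadratic $t\mapsto\|w_k+th_k\|^2-4$ is negative at $0$ and has a positive leading coefficient. It therefore has exactly one positive root $t_k$. The triangle inequality gives $2\le1+t_k$, so $t_k\ge1$. If $t_k=1$, then $\|w_k+h_k\|=2$, which forces $w_k=h_k=x_k$.

Apply (5) with $u=w_k-w_j$ and $v=t_kh_k-t_jh_j$:
$$\|x_k-x_j\|^2\ge\langle w_k-w_j,\ t_kh_k-t_jh_j\rangle=t_kM_{kj}+t_jM_{jk}.$$
The second inequality of the lemma follows from $t_k,t_j\ge1$. ∎

### B.2 Proofs of Proposition 1 and Corollary 1

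**Part 1.** Apply Lemma 1 and use $M_{kj}\ge g_k$.

**Part 2.** Let $x_k\in\mathbb S$ witness $g\in\mathcal P(\mathbb S)$. The choice $w_k=h_k=x_k$ has margins $\frac12\|x_k-x_j\|^2\ge\frac12(g_k+g_{\min})$.

Now suppose $g_{\max}<2$. Put $\alpha_k=1-g_k/2\in(0,1)$ and $\lambda=\min_k\alpha_k$. Then
$$\langle x_k,x_j\rangle\le1-\tfrac12(g_k+g_j)\le\alpha_k\alpha_j .$$
Take $h_k=x_k$ and $w_k=\lambda x_k/\alpha_k\in\mathbb B$. Using $1/\alpha\ge2-\alpha$, we obtain
$$\langle h_k,w_k-w_j\rangle\ge\lambda(1/\alpha_k-\alpha_k)\ge2\lambda(1-\alpha_k)=\lambda g_k .$$

**Part 3.** Let $w,h,b$ witness $g\in\mathcal G^{\rm b}$. Adding the constraints for $(k,j)$ and $(j,k)$ cancels the biases and gives $\langle h_k-h_j,w_k-w_j\rangle\ge g_k+g_j$. By (5), the points $(w_k+h_k)/2\in\mathbb B$ witness $g\in\mathcal P(\mathbb B)$.

Conversely, let $u_k$ witness $g\in\mathcal P(\mathbb B)$. Take $w_k=h_k=u_k$ and $b_k=\frac12(g_k-\|u_k\|^2)$. Then
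$$\langle h_k,w_k-w_j\rangle+b_k-b_j=\tfrac12\|u_k-u_j\|^2+\tfrac12(g_k-g_j)\ge g_k .\qquad∎$$

**Corollary 1.** If $g\in\mathcal G$, take the points $x_k$ from part 1. Since $(\sqrt{g_k/2}+\sqrt{g_j/2})^2\le g_k+g_j$, the open balls of radii $\sqrt{g_k/2}$ about these points are disjoint. They cut out caps of measures $F(g_k/4)$, so these measures sum to at most one.

For the converse, order the classes so that $g_1\ge\dots\ge g_K$. Choose each $x_k\in\mathbb S$ outside the caps $\{x:1-\langle x,x_j\rangle<g_j\}$ with $j<k$. This is possible because those caps have total measure less than one. Then $1-\langle x_k,x_j\rangle\ge\max(g_j,g_k)$ for all $j\ne k$, and $w_k=h_k=x_k$ witnesses $g\in\mathcal G$. ∎

### B.3 Proofs of Proposition 2 and Corollary 2

**Proposition 2.** If $g\in\mathcal G$, Proposition 1 gives unit vectors with $1-\langle x_k,x_j\rangle\ge\frac12(g_k+g_j)\ge g_{\min}$. Hence $g_{\min}\le\tau$. Using an optimal code for both weights and features shows that $(\tau,\dots,\tau)\in\mathcal G$. This proves the formula for the minimum.

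Given a minimizer, apply Lemma 1 to the weights $w_k/\Lambda$ and to $h_k=\mu_k/r_k$. All $M_{kj}$ are at least $\tau$, so
$$\|x_k-x_j\|^2\ge(t_k+t_j)\tau\ge2\tau .$$
Thus $x$ is an optimal code. If $k$ is not a rattler, equality holds throughout for some $j$, and so $t_k=1$. Lemma 1 then gives $w_k/\Lambda=\mu_k/r_k=x_k$. In particular $\|\mu_k\|=r_k$, so $s_k=0$ and all features of class $k$ equal $r_kx_k$. ∎

**Corollary 2.** By the minimax theorem,
$$\operatorname{dist}\big(w_k,\operatorname{conv}\{w_j:j\ne k\}\big)=\max_{h\in\mathbb B}\min_{j\ne k}\langle h,w_k-w_j\rangle .$$
The least of these $K$ distances is at most $\tau$ by Proposition 2. For an optimal code it is at least $\tau$, by taking $h=w_k$.

Let $w$ be a softmax code, and take the maximizing vectors $h_k$ as features. These are unit vectors, because the distances are positive. Let $x$ be the code given by Proposition 2. If $k$ is not a rattler of $x$, then $h_k=w_k$, and hence $1-\langle w_k,w_j\rangle\ge\tau$ for every $j\ne k$. If $x$ has at most one rattler, every pair contains such a $k$. Then $w$ is an optimal code. ∎

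### B.4 Proof of Proposition 3

Put $h_k=\Lambda\mu_k/(\beta\gamma_k)$, which lies in $\mathbb B$ because $a_k\le\beta$. Let $M_{kj}=\langle h_k,w_k-w_j\rangle/\Lambda$. The loss is convex in the feature vector, so Jensen's inequality gives
$$e^{L_k}\ge1+\sum_{j\ne k}e^{-\beta M_{kj}} .$$
Since $L_k<\ln2$, every $M_{kj}$ with $j\neq k$ is positive, and Lemma 1 applies. Together with the AM–GM inequality, it gives
$$e^{-\beta M_{kj}}+e^{-\beta M_{jk}}\ge2e^{-\beta(M_{kj}+M_{jk})/2}\ge2e^{-\beta\|x_k-x_j\|^2/2}.$$
Summing over pairs proves the first claim.

For the second claim, let $x$ be a transitive energy minimizer. Map class $k$ to $x_k$, and set $w_k=\Lambda x_k$ and $\gamma_k=\Lambda/\beta$. Then $a_k=\beta$ and $L_k=\ln E_\beta$ for all $k$. Any choice with $\max_ka_k\le\beta$ and $\max_kL_k<\ln E_\beta\le\ln2$ would contradict the first claim. ∎

### B.5 Proof of Proposition 4

**Part 1.** The upper bound comes from $(\tau,\dots,\tau)\in\mathcal G$.

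For the lower bound, let $g\in\mathcal G$ and note that each $g_k\le2$. Consider $\Psi(y)=F(u)$, where $u=1/(4\sqrt y)$ and $y\ge1/4$. We have $\Psi'(y)=-8u^3F'(u)$ and $F'(u)\propto(u(2-u))^{(d-3)/2}$. The function $u^3F'(u)$ increases on $(0,1]$, and $u$ decreases in $y$. Hence $\Psi$ is convex.

Define $G>0$ by $G^{-2}=\frac1K\sum_kg_k^{-2}$. Jensen's inequality and Corollary 1 give
$$KF(G/4)\le\sum_kF(g_k/4)\le1 .$$
By Corollary 1 again, the constant vector $G/4$ lies in $\mathcal G$, so $G\le4\tau$. Therefore $\sum_kg_k^{-2}\ge K/(16\tau^2)$.

**Part 2.** Let $w,h$ witness $g\in\mathcal G$, and put $v_k=h_k/g_k$. Define a nonnegative matrix $A$ by
$$A_{kk}=0,\qquad A_{kj}=\langle v_k,w_k-w_j\rangle-1\quad(j\ne k).$$
Let $\bar w$ be the mean of the weights. Since $\sum_k\|w_k-\bar w\|^2\le K$, Cauchy–Schwarz gives
$$\Big(K\sum_kg_k^{-2}\Big)^{1/2}\ge\sum_k\langle v_k,w_k-\bar w\rangle=K-1+\frac1K\sum_{k,j}A_{kj}.\tag{6}$$
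Thus $T\ge(K-1)^2/K$. The regular simplex attains this value when $K\le d+1$.

Now let $K\ge d+2$. We use the affine dependencies among the weights, in the spirit of Bukh and Cox (2020). The space
$$Z=\Big\{z\in\mathbb R^K:\sum_jz_j=0,\ \sum_jz_jw_j=0\Big\}$$
has dimension at least $K-d-1\ge1$. For $z\in Z$ and each $k$,
$$0=\sum_jz_j\langle v_k,w_k-w_j\rangle=\sum_{j\ne k}z_j(1+A_{kj})=(Az)_k-z_k .$$
So $A$ acts as the identity on $Z$, and its spectral radius is at least one. By the Perron–Frobenius theorem for nonnegative matrices, the spectral radius has a nonzero nonnegative eigenvector. This vector lies outside $Z$, because its entries have a positive sum.

Counting multiplicity, $A$ therefore has at least $K-d$ real eigenvalues that are at least one. Since $\operatorname{tr}A=0$, the moduli of all its eigenvalues sum to at least $2(K-d)$. By Weyl's inequality, this sum is at most the nuclear norm of $A$. By the triangle inequality, the nuclear norm is at most $\sum_{k,j}A_{kj}$. The right side of (6) is thus at least
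$$K-1+\frac{2(K-d)}K=K-\vartheta .$$

**Part 3.** The lower bound follows from $(K-\vartheta)^2/K\ge K-2\vartheta$. For $K=2d$, the cross-polytope gives the upper bound.

Otherwise let $m=2d-K\ge1$. Choose an orthonormal basis $e_1,\dots,e_m,f_1,\dots,f_{K-d}$ of $\mathbb R^d$, and put
$$\bar e=\frac1m\sum_ie_i,\qquad q=\frac\vartheta2,\qquad\kappa=\Big(1-\frac{q^2}m\Big)^{1/2}=\Big(1-\frac{\vartheta}{4K}\Big)^{1/2}.$$
Use the following $m+2(K-d)=K$ pairs $(w,v)$:
$$\Big(e_i,\ e_i-\frac q{1+q}\bar e\Big),\qquad\Big(\pm\kappa f_l-q\bar e,\ \pm\frac{f_l}\kappa\Big).$$
All weights have norm one. We check that $\langle v_k,w_k-w_j\rangle\ge1$ for $j\ne k$.

- If $k$ is of the second type, the value is $1$ or $2$.
- If both are of the first type, the value is $1$.
- In the remaining case, the value is $\langle e_i-\frac q{1+q}\bar e,\ e_i+q\bar e\rangle=1$, because $\langle e_i,\bar e\rangle=\|\bar e\|^2=1/m$.

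Hence $(1/\|v_k\|)_k\in\mathcal G$, and
$$T\le\sum_k\|v_k\|^2=m-1+\frac1{(1+q)^2}+\frac{K-m}{\kappa^2}.$$
Now use $(1+q)^{-2}\le1-2q+3q^2$ and $\kappa^{-2}\le1+\vartheta/(3K)$. Since $0<\vartheta<1$, these give
$$T\le K-\vartheta+\tfrac34\vartheta^2+\tfrac13\vartheta(1-\vartheta)\le K-\vartheta/4 .$$

For the last claim, it suffices to show that if $g\in\mathcal G$ and all $g_k\ge1$, then all $g_k=1$. This rigidity is known from the study of softmax codes in this range (Alcala et al., 2026), and we include a short proof. By Radon's theorem, some point $y$ lies in the convex hulls of two disjoint sets of weights. So $y\in\operatorname{conv}\{w_j:j\ne k\}$ for every $k$, which gives $g_k\le\|w_k-y\|$. Write $y=\sum_kp_kw_k$ with $p\in\Delta_K$. Then
$$1\le\sum_kp_k\|w_k-y\|^2\le1-\|y\|^2 .$$
Thus $y=0$, and $g_k\le\|w_k\|\le1$ for all $k$. ∎

### B.6 Proofs of Proposition 5 and Corollary 3

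**Proposition 5.** By Proposition 1, we may work with $\mathcal P(\mathbb B)$. The argument is the classical duality between enclosing radius and variance. If $u_k\in\mathbb B$ witness $g$, then for every $p\in\Delta_K$,
$$1\ge\sum_kp_k\|u_k\|^2\ge\frac12\sum_{k,j}p_kp_j\|u_k-u_j\|^2\ge\sum_kp_k(1-p_k)g_k .$$

Conversely, suppose that $\mathsf B(g)\le1$, and let $p$ attain the maximum. In $\mathbb R^K$, put
$$u_k=\sqrt{g_k}\,e_k-\sum_jp_j\sqrt{g_j}\,e_j .$$
These vectors span at most $K-1$ dimensions, and $\|u_k-u_j\|^2=g_k+g_j$ for $j\ne k$. First-order optimality of $p$ gives
$$g_k(1-2p_k)\le\sum_jp_jg_j(1-2p_j),\quad\text{with equality if }p_k>0.\tag{7}$$
Therefore
$$\|u_k\|^2=g_k(1-2p_k)+\sum_jp_j^2g_j\le\mathsf B(g)\le1,$$
and $\|u_k\|^2=\mathsf B(g)$ whenever $p_k>0$. ∎

**Corollary 3.** If $\gamma$ is attained, averaging over each class gives $\gamma/(\Lambda\rho)\in\mathcal G^{\rm b}$. Hence $\mathsf B(\gamma)\le\Lambda\rho$. We minimize $\sum_kr_k^2/\gamma_k^2$ under this constraint and then show that the minimizer is attained.

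The feasible set is convex, and it is bounded because $\gamma_k\le4\mathsf B(\gamma)$. The objective is strictly convex and diverges as any $\gamma_k\to0$. So there is a unique minimizer, and by scaling it satisfies $\mathsf B(\gamma)=\Lambda\rho$.

For $\gamma>0$, the maximizing $p$ is unique by strict concavity. By Danskin's theorem, $\mathsf B$ is differentiable with partial derivatives $p_k(1-p_k)$. The Lagrange condition is
$$2r_k^2/\gamma_k^3=\lambda p_k(1-p_k),$$
so every $p_k$ is positive. By (7), $\gamma_k(1-2p_k)$ equals a constant $\nu$. Dividing by $\gamma_k$ and summing gives $K-2=\nu\sum_k1/\gamma_k$. Substituting $4p_k(1-p_k)=1-\nu^2/\gamma_k^2$ into the Lagrange condition proves (3).

By (3), the rule $\gamma_k^3\propto r_k^2$ holds exactly when $\nu^2/\gamma_k^2$ does not depend on $k$. This happens exactly when $K=2$ or all $\gamma_k$ are equal. Equal $\gamma_k$ imply equal $r_k$ by (3). Equal $r_k$ imply equal $\gamma_k$ by uniqueness and symmetry.

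To attain the minimizer, take the vectors $u_k$ constructed above for $g=\gamma/(\Lambda\rho)$. They have norm one, since all $p_k>0$. Use weights $\Lambda u_k$, class means $\rho u_k$, and the biases of Section B.2 multiplied by $\Lambda\rho$. As $d\ge K$, some direction is orthogonal to all the weights. Spreading each class along that direction produces the prescribed $s_k$ and changes no logit. The same construction with a regular simplex and no biases attains the equal margins $\Lambda\rho K/(K-1)$. These give the value $(1-1/K)R/\rho$.

Finally, let $\gamma$ be attained and put $\pi_k=r_k^2/R^2$. The budget at $p=\pi$ gives
$$(1-\max_k\pi_k)\sum_k\pi_k\gamma_k\le\Lambda\rho .$$
By Jensen's inequality,
$$\sum_ka_k^2=\Lambda^2R^2\sum_k\frac{\pi_k}{\gamma_k^2}\ge\frac{\Lambda^2R^2}{(\sum_k\pi_k\gamma_k)^2}\ge(1-\max_k\pi_k)^2\frac{R^2}{\rho^2},$$
which is (4). ∎

## C Limitations

Our lower bounds hold for every encoder, but the matching constructions use arbitrary maps of the training inputs, which a given architecture may not realize. The Tammes value is known explicitly only for some pairs $(K,d)$. For the others, Proposition 2 is an exact reduction to that problem. Our results concern the analysis behind MR² and do not contradict its reported empirical gains.
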